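\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\ldim}{\textnormal{\textsc{ldim}}}
\DeclareMathOperator{\LR}{\textnormal{\textsc{lr}}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\SOA}{SOA}

\title{Optimal List Replicability from Littlestone Dimension:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

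\maketitle

\begin{abstract}
We give a short proof that a concept class $\cH$ of Littlestone dimension $d$ on a countable domain has list replicability number
\[
\LR(\cH)\le 2^{O(d)}.
\]
This implies the bound $2^{O(d\min\{\log d,v^*\})}$ of Blondal, Hatami, Lalov, and Tretiak, where $v^*$ is the dual VC dimension, and it is tight up to the constant in the exponent. The same argument recovers their explicit list size $(d+2)^d$, now with polynomially many samples.

The learner scans a fixed sequence of $O(d)$ hypothesis classes and stops at the first one that fits the data. Its analysis rests on one fact: whenever a class in the sequence has many accurate members, an earlier class has an accurate member.
\end{abstract}

\section{Introduction}

Two runs of a learning algorithm on independent samples will usually return different hypotheses. \emph{List replicability}~\cite{DPVV23,CMY23} limits this variation. It asks that each data distribution have a short list of accurate hypotheses that almost always contains the output. The \emph{list replicability number} $\LR(\cH)$ is the least list size that can be achieved for the class $\cH$ at every accuracy.

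This number is finite exactly when the Littlestone dimension $d$ of $\cH$ is finite~\cite{BLM20,ABLMM22,CMY23}. The first upper bound, due to Bun, Livni, and Moran~\cite{BLM20}, was doubly exponential in $d$. Blondal, Hatami, Lalov, and Tretiak~\cite{BHLT26} recently proved
\begin{equation}\label{eq:bhlt}
\LR(\cH)\le 2^{O(d\min\{\log d,v^*\})},
\end{equation}
where $v^*$ is the dual VC dimension. They also observed that examples from~\cite{CCMY24} need lists of size $2^{\Omega(d)}$. We give a simpler proof of \eqref{eq:bhlt} that also closes the gap.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
If $\cX$ is countable and $\cH\subseteq\{\pm1\}^{\cX}$ has Littlestone dimension $d$, then $\LR(\cH)\le 2^{O(d)}$.
\end{theorem}

For $d\ge2$, both $\log_2 d$ and $v^*$ are at least $1$, so Theorem~\ref{thm:informal} implies \eqref{eq:bhlt}.

The proof in~\cite{BHLT26} uses a separate learner for each term of the minimum. The first is recursive. It estimates the output distribution of an empirical risk minimizer (ERM), extracts a heavy irreducible subclass, and passes a relabeled sample to a learner for a class of lower dimension. A total variation argument shows that the relabeling does not disturb the list. The second is a majority vote, analyzed through the dual class and the equivalence of list replicability with global stability.

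Here a single learner gives both bounds, and it only compares empirical errors with fixed thresholds. The proof consists of three short lemmas about mistake trees and one application of the VC uniform convergence theorem.

\subsection{Applications and related work}

\paragraph{Number of random bits.}
In~\cite[Section 1.1]{BHLT26}, a theorem of Hopkins and Moran~\cite{HM25} is used to turn a list size $L$ into a $\rho$-replicable learner with $O(\log L+\log(1/\rho))$ shared random bits. By Theorem~\ref{thm:informal}, $O(d+\log(1/\rho))$ bits are enough.

\paragraph{Irreducibility and rank.}
Our classes $\cF_k$ descend from the notion of irreducibility of Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21}, who also use a sequence of empirical error thresholds. The idea of bounding $\LR$ by merging many accurate hypotheses into a member of a lower-dimensional class is from~\cite{BHLT26}, and our grafting lemma adapts the proof of Lemma~5.5 there.

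The closest construction to ours is the rank that Moran and Yan~\cite{MY26} define for private learning. With parameters $(n,\gamma)=(d+1,0)$, our condition for membership in $\cF_k$ is the one they impose at rank $d+1-k$. They show that higher rank means smaller Littlestone dimension and that overwhelming majorities raise the rank, and their mechanism favors high rank. Finding a subfamily with an overwhelming majority by descending in dimension is a standard step in stable regularity~\cite{MS14,MM24}.

We add two things. One is a direct bound on the list of the threshold learner. The other is an error allowance proportional to the depth of the tree, which removes the factor $\log d$.

\paragraph{Trees with errors.}
Trees that are shattered up to a few errors are familiar in online learning; see, for example,~\cite{FHMM23}. Lemma~\ref{lem:empty} is known. It comes from the encoding of Ben-David, P\'al, and Shalev-Shwartz~\cite{BPS09}, and the count behind it is stated by Zhou, Rong, and Lin~\cite[Lemma 6]{ZRL26}. We include its proof.

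\paragraph{Finite classes.}
Zhang~\cite[Section 25]{Zhang26} bounds $\LR$ for finite classes using a fixed priority order on hypotheses. That bound is sharp for $d=1,2$ but grows doubly exponentially in $d$.

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the theorem. Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:proof} contains the proof.

\subsection{AI methodology}

The arguments and the text of this note were produced by an AI system. They have not been refereed or formally verified.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Concept classes and samples.}
The domain $\cX$ is countable and nonempty. A \emph{hypothesis} is any function $f:\cX\to\{\pm1\}$, and a \emph{class} is a set of hypotheses. A \emph{sample} $S$ is a finite sequence of pairs $(x,y)\in\cX\times\{\pm1\}$, with repetitions allowed. We write $|S|$ for its length, $SB$ for the concatenation of two samples, and $\err_S(f)$ for the number of entries $(x,y)$ of $S$ with $f(x)\ne y$. If $\err_S(f)=0$, we say that $S$ is \emph{labeled by} $f$.

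\paragraph{List replicability.}
Given a distribution $D$ on $\cX\times\{\pm1\}$, put $\loss_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. The distribution is \emph{realizable} by $\cH$ when $\inf_{h\in\cH}\loss_D(h)=0$. A \emph{learner} maps samples to hypotheses, which need not lie in $\cH$.

\begin{definition}[\cite{DPVV23,CMY23}]
A learner $\cA$ is \emph{$(\eps,L)$-list replicable} for $\cH$ if each $\delta\in(0,1)$ admits a sample size $m$ with the following property. Every realizable $D$ has a set $\Lambda_D$ of at most $L$ hypotheses, all of loss at most $\eps$, such that $\Pr_{S\sim D^m}[\cA(S)\in\Lambda_D]\ge1-\delta$. The number $\LR(\cH)$ is the least $L$ for which such a learner exists for every $\eps\in(0,1)$.
\end{definition}

\paragraph{Littlestone dimension and SOA.}
A \emph{tree} is a complete binary tree with a point of $\cX$ at each internal node and the labels $-1,+1$ on the two edges below that node. We identify each root-to-leaf \emph{branch} with the sample read along it. In particular, the tree of depth $0$ has one branch, the empty sample. A class $\cG$ \emph{shatters} a tree if each branch is labeled by some member of $\cG$. The \emph{Littlestone dimension} $\ldim(\cG)$ is the supremum of the depths of such trees, with $\ldim(\varnothing)=-1$. It is at least the VC dimension, and $\ldim(\cG)\le0$ holds exactly when $|\cG|\le1$.

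Let $\cG$ be nonempty and of finite dimension. A point $x$ splits $\cG$ into two parts according to the label of $x$. They cannot both have dimension $\ldim(\cG)$, since joining their trees under the root $x$ would give a deeper shattered tree. We can therefore fix a hypothesis $\SOA_{\cG}$, the predictor of Littlestone's standard optimal algorithm~\cite{Lit88}, such that
\begin{equation}\label{eq:soa}
\ldim\{g\in\cG: g(x)\ne\SOA_{\cG}(x)\}<\ldim(\cG)\qquad\text{for all }x\in\cX.
\end{equation}

\paragraph{Uniform convergence.}
The following textbook theorem is the only outside result needed for Theorem~\ref{thm:main}.

\begin{theorem}[{see \cite[Theorem 6.8]{SB14}}]\label{thm:vc}
There is an absolute constant $C$ with the following property. Let $\cF$ have VC dimension at most $n$, where $n\ge1$, let $\eta,\delta\in(0,1)$, and let $m\ge C(n+\log(1/\delta))/\eta^2$. Then for every distribution $D$, with probability at least $1-\delta$ over $S\sim D^m$, all $f\in\cF$ satisfy $|\err_S(f)/m-\loss_D(f)|\le\eta$.
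\end{theorem}

\section{Main result}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $\cX$ be countable and let $\cH\subseteq\{\pm1\}^{\cX}$ have finite Littlestone dimension $d\ge1$. For every $\eps\in(0,1)$, the class $\cH$ has a deterministic $(\eps,L)$-list replicable learner with
\[
L\le\min\bigl\{(d+2)^d,\;2^{50d}\bigr\}
\qquad\text{and sample size}\qquad
O\!\left(\frac{d^2\,(d+\log(1/\delta))}{\eps^2}\right).
\]
\end{theorem}

When $d=0$, the class has one member and $\LR(\cH)=1$. We have not optimized the constant $50$.

Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{BHLT26}, which attains list size $(d+2)^d$ with $2^{O(d^2\log d)}\eps^{-2}\delta^{-(d+1)}$ samples. Taking $\delta=1/2$ shows that some fixed accurate hypothesis is returned with probability at least $1/(2L)$. Hence the list size and global stability bounds of \cite[Theorem 3.2]{BHLT26} follow as well. The latter theorem also gives a sample size in terms of VC dimensions. This plays no role in \eqref{eq:bhlt}, and we treat it in Remark~\ref{rem:vote}.

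\section{Technical overview}\label{sec:overview}

Consider the class of singletons on an infinite domain. A distribution can make arbitrarily many singletons accurate, but then the constant hypothesis $-1$ is accurate too. A learner that tries the constant first has a short list.

In general we construct classes $\cF_1,\dots,\cF_n$ with $\cH\subseteq\cF_n$ and $n=O(d)$, and the learner tries them in order. Roughly, $f$ belongs to $\cF_k$ if, after any $k$ labels of $f$ are imposed, $\cH$ still shatters a tree of depth $n-k$, up to $\gamma(n-k)$ errors per branch.

Given a large family in $\cF_k$, we pass to a subfamily $\cG$ of least dimension $w$ that is still large for its dimension. Then $t=\SOA_{\cG}$ agrees with most of $\cG$ at every point. It follows that on any $k-w$ points, the members of $\cG$ that nearly agree with $t$ still shatter a tree of depth $w$. Grafting their own trees below this one shows that $t\in\cF_{k-w}$. If the family was accurate, so is $t$, and the learner never reaches $\cF_k$.

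With $\gamma=0$, ``nearly agree'' means exact agreement. Each unit of dimension then costs a factor of about $n$ in the size of the family, which gives $(d+2)^d$. With a constant $\gamma>0$, the $w$ new levels of the tree pay for $\gamma w$ disagreements. The cost falls to $O(n/w)$, and the product of these costs is $O(n)^n/n!=2^{O(n)}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout, $(n,\gamma)$ is either $(d+1,0)$ or $(10d,1/10)$. The two choices give the two terms of the minimum, and the second alone suffices for Theorem~\ref{thm:informal}.

\subsection{Extendable samples}

\begin{definition}
A sample $S$ of length $k\le n$ is \emph{extendable} if there is a tree of depth $n-k$ such that every branch $B$ has some $h\in\cH$ with
\[
\err_{SB}(h)\le\gamma(n-k).
\]
For $1\le k\le n$, let $\cF_k$ be the class of all hypotheses $f$ such that every sample of length $k$ labeled by $f$ is extendable.
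\end{definition}

The tree of depth $0$ shows that $\cH\subseteq\cF_n$.

\begin{lemma}\label{lem:empty}
The empty sample is not extendable.
\end{lemma}

\begin{proof}
For $(n,\gamma)=(d+1,0)$ this is the definition of $d$. For $(n,\gamma)=(10d,1/10)$, suppose that some tree of depth $n$ witnesses extendability. Given a branch $B=((x_i,b_i))_{i\le n}$, choose $h\in\cH$ with $\err_B(h)\le d$. Let $\cH_i$ consist of the members of $\cH$ that agree with $h$ on $x_1,\dots,x_{i-1}$, and put
\[
M=\{i: h(x_i)\ne\SOA_{\cH_i}(x_i)\},\qquad E=\{i:h(x_i)\ne b_i\}.
\]
Then $|E|\le d$, and $|M|\le d$ by \eqref{eq:soa}. The pair $(M,E)$ determines $B$. Indeed, once $b_j$ and $h(x_j)$ are known for all $j<i$, so are $x_i$ and $\cH_i$; then $M$ gives $h(x_i)$, and $E$ gives $b_i$. Counting branches yields the contradiction
\[
2^{10d}\le\Bigl(\sum_{j\le d}\binom{10d}{j}\Bigr)^2\le(10e)^{2d}<2^{10d}.\qedhere
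\]
\end{proof}

\begin{lemma}[Grafting]\label{lem:graft}
Let $1\le w\le k\le n$. If a sample $S$ of length $k-w$ is not extendable, then
\[
\ldim\{f\in\cF_k:\err_S(f)\le\gamma w\}<w.
\]
In particular, $\ldim(\cF_k)<k$.
\end{lemma}

\begin{proof}
Suppose the displayed class shatters a tree $T$ of depth $w$. For each branch $B$ of $T$, pick a member $f$ that labels $B$, and let $S'$ be $S$ relabeled by $f$. The sample $S'B$ has length $k$ and is labeled by $f\in\cF_k$, so it is extendable by a tree $T_B$ of depth $n-k$. Since $S$ and $S'$ differ in at most $\gamma w$ labels, every branch $B'$ of $T_B$ has some $h\in\cH$ with
\[
\err_{SBB'}(h)\le\err_{S'BB'}(h)+\gamma w\le\gamma(n-k+w).
\]
Attaching each $T_B$ at the end of $B$ gives a tree of depth $n-k+w=n-|S|$. This tree makes $S$ extendable, a contradiction. For the last assertion, take $w=k$ and use Lemma~\ref{lem:empty}.
\end{proof}

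\subsection{Descent lemma}

Put $q=1-1/n$, and define real numbers $N_w$ by
\[
N_0=1,\qquad N_w=\Bigl(1+\frac{n-1}{\lfloor\gamma w\rfloor+1}\Bigr)N_{w-1}\quad(w\ge1).
\]

\begin{lemma}[Descent]\label{lem:descent}
Let $1\le k\le n$, and let $\Lambda\subseteq\cF_k$ have more than $N_{k-1}$ members. Then there are $1\le w<k$ and $t\in\cF_{k-w}$ such that, for every distribution $D$,
\[
\loss_D(t)\le q^{-w}\sup_{f\in\Lambda}\loss_D(f).
\]
\end{lemma}

\begin{proof}
Let $w\ge0$ be least such that some finite $\cG\subseteq\Lambda$ has $\ldim(\cG)\le w$ and $|\cG|>N_w$. The value $k-1$ qualifies by Lemma~\ref{lem:graft}, and the value $0$ does not, so $1\le w<k$. Fix such a $\cG$ and let $t=\SOA_{\cG}$. By minimality, every subclass of $\cG$ of dimension less than $w$ has at most $N_{w-1}$ members. In particular, \eqref{eq:soa} gives
\begin{equation}\label{eq:minority}
|\{g\in\cG:g(x)\ne t(x)\}|\le N_{w-1}\qquad\text{for all }x\in\cX.
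\end{equation}

Suppose $t\notin\cF_{k-w}$. Then some sample $S$ of length $k-w\le n-1$ is labeled by $t$ and is not extendable. By Lemma~\ref{lem:graft} and minimality, at most $N_{w-1}$ members of $\cG$ have $\err_S(g)\le\gamma w$. Every other member makes at least $\lfloor\gamma w\rfloor+1$ errors on $S$, while $\sum_{g\in\cG}\err_S(g)\le(n-1)N_{w-1}$ by \eqref{eq:minority}. Hence
\[
|\cG|\le N_{w-1}+\frac{(n-1)N_{w-1}}{\lfloor\gamma w\rfloor+1}=N_w.
\]
This contradicts the choice of $\cG$, so $t\in\cF_{k-w}$.

Finally, by \eqref{eq:minority} and $\lfloor\gamma w\rfloor+1\le w$, the fraction of $\cG$ that agrees with $t$ at any given point is at least
\[
1-\frac{N_{w-1}}{N_w}\ge\Bigl(1+\frac{w}{n-1}\Bigr)^{-1}\ge\Bigl(1+\frac1{n-1}\Bigr)^{-w}=q^w.
\]
Whenever $t$ errs on an example, at least this fraction of $\cG$ errs too. So $q^w\loss_D(t)$ is at most the average loss over $\cG$.
\end{proof}

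\subsection{Finishing the proof}

Set $a_j=\eps q^j$, which decreases with $j$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{The threshold learner.} Given a sample $S$, find the least \emph{level} $k\in\{1,\dots,n\}$ at which some $f\in\cF_k$ satisfies $\err_S(f)\le a_{3k}|S|$. Return such an $f$, chosen by any fixed rule. If no level qualifies, return the constant $+1$.
\end{minipage}}
\end{center}

Let $\eta=\eps/(64n)$ and $m=\lceil C(n+\log(n/\delta))/\eta^2\rceil$, which is of the order claimed in the theorem. Fix a realizable $D$. Call a sample $S$ of length $m$ \emph{representative} if
\[
|\err_S(f)/m-\loss_D(f)|\le\eta\qquad\text{for all }f\in\cF_1\cup\dots\cup\cF_n.
\]
Each $\cF_k$ has VC dimension less than $n$ by Lemma~\ref{lem:graft}. By Theorem~\ref{thm:vc} and a union bound over $k$, a sample $S\sim D^m$ is representative with probability at least $1-\delta$.

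Since $n\ge2$, we have $q^n\ge1/4$, and so $a_j-a_{j+1}=a_j/n\ge\eta$ for all $j\le3n$. On every representative sample, therefore:
\begin{enumerate}
\item[(a)] if some $f\in\cF_k$ has $\loss_D(f)\le a_{3k+1}$, the learner stops at level $k$ or earlier;
\item[(b)] a hypothesis returned at level $k$ has loss at most $a_{3k-1}\le\eps$.
\end{enumerate}
As $D$ is realizable and $\cH\subseteq\cF_n$, (a) shows that the learner stops at some level.

\paragraph{The list.}
Let $\Lambda_k\subseteq\cF_k$ consist of the hypotheses returned at level $k$ on at least one representative sample, and let $\Lambda_D=\Lambda_1\cup\dots\cup\Lambda_n$. The output lies in $\Lambda_D$ with probability at least $1-\delta$, and by (b) every member of $\Lambda_D$ has loss at most $\eps$.

We claim that $|\Lambda_k|\le N_{k-1}$. Otherwise, Lemma~\ref{lem:descent} and (b) give $1\le w<k$ and $t\in\cF_{k-w}$ with
\[
\loss_D(t)\le a_{3k-1-w}\le a_{3(k-w)+1}.
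\]
By (a), the learner then stops before level $k$ on every representative sample. Thus $\Lambda_k$ is empty, a contradiction. It follows that $|\Lambda_D|\le N_0+\dots+N_{n-1}$.

\paragraph{The size of the list.}
For $(n,\gamma)=(d+1,0)$ we have $N_w=(d+1)^w$, and the binomial theorem gives
\[
|\Lambda_D|\le\sum_{w=0}^d(d+1)^w\le(d+2)^d.
\]
For $(n,\gamma)=(10d,1/10)$ we have $N_w\le\prod_{j=1}^w(1+10n/j)=\binom{10n+w}{w}$, and so
\[
|\Lambda_D|\le\sum_{w=0}^{n-1}\binom{10n+w}{w}=\binom{11n}{n-1}\le(11e)^n\le2^{5n}=2^{50d}.
\]
Using the better of the two parameter pairs proves Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:vote}
Let $v,v^*\ge1$ be the VC and dual VC dimensions of $\cH$. Theorem~3.2 of~\cite{BHLT26} also says that $O(vv^*\log(2/\eps)/\eps)$ examples suffice to return a fixed hypothesis of loss at most $\eps$ with probability $2^{-O(dv^*)}$. Nothing above depends on this. For completeness we give their argument, phrased with the minimal choice of Lemma~\ref{lem:descent}.

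Let $\mu$ be the output distribution of a deterministic proper ERM on $O(v\log(2/\eps)/\eps)$ examples. By the realizable case of \cite[Theorem 6.8]{SB14}, the concepts of loss at most $\eps/2$ have mass at least $1/2$. Take the least $w\ge0$ for which some class $\cG$ of such concepts has $\ldim(\cG)\le w$ and $\mu(\cG)\ge4^{w-d}/2$. Put $t=\SOA_{\cG}$. By \eqref{eq:soa} and minimality, at each point at most a quarter of the mass of $\cG$ disagrees with $t$, so $\loss_D(t)\le2\eps/3$. By Theorem~\ref{thm:vc} for the dual class, with $\eta=1/8$, the majority of $r=O(v^*)$ independent draws from $\mu(\cdot\mid\cG)$ equals $t$ with probability at least $1/2$. The majority of $r$ independent ERM runs therefore equals $t$ with probability at least $\frac12(4^{-d}/2)^r=2^{-O(dv^*)}$.
\end{remark}

\begin{thebibliography}{ABLMM22}

\bibitem[ABLMM22]{ABLMM22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran.
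Private and online learnability are equivalent.
\emph{Journal of the ACM}, 69(4):1--34, 2022.

\bibitem[BHLT26]{BHLT26}
A.~Blondal, P.~Hatami, C.~Lalov, and S.~Tretiak.
Near-optimal list replicability from Littlestone dimension.
arXiv preprint, October 2026.

\bibitem[BLM20]{BLM20}
M.~Bun, R.~Livni, and S.~Moran.
An equivalence between private classification and online prediction.
In \emph{FOCS}, pages 389--402, 2020.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[CCMY24]{CCMY24}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff.
Local Borsuk--Ulam, stability, and replicability.
In \emph{STOC}, pages 1769--1780, 2024.

\bibitem[CMY23]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Stability and replicability in learning.
In \emph{FOCS}, pages 2430--2439, 2023.

\bibitem[DPVV23]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran.
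List and certificate complexities in replicable learning.
In \emph{NeurIPS}, 2023.

\bibitem[FHMM23]{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone dimension.
In \emph{COLT}, 2023.

\bibitem[GGKM21]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
Sample-efficient proper PAC learning with approximate differential privacy.
In \emph{STOC}, pages 183--196, 2021.

\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran.
The role of randomness in stability.
In \emph{ICML}, pages 23805--23827, 2025.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem[MM24]{MM24}
M.~Malliaris and S.~Moran.
Model theory and agnostic online learning via excellent sets.
\emph{Transactions of the AMS}, 377(11):7753--7776, 2024.

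\bibitem[MS14]{MS14}
M.~Malliaris and S.~Shelah.
Regularity lemmas for stable graphs.
\emph{Transactions of the AMS}, 366(3):1551--1585, 2014.

\bibitem[MY26]{MY26}
S.~Moran and C.~Yan.
Nearly linear private learning of Littlestone classes.
arXiv:2610.23160, 2026.

\bibitem[SB14]{SB14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Zha26]{Zhang26}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.

\bibitem[ZRL26]{ZRL26}
J.~Zhou, H.~Rong, and C.~Lin.
Stable sample compression and recursive teaching at finite Littlestone dimension.
arXiv:2612.25536, 2026.

\end{thebibliography}

\end{document}
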